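# Web Curvature and Uniform Estimation of Semiparametric Spatial Poisson Processes with Three Additive Nuisance Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a planar Poisson process of growing intensity whose log-intensity is linear in smooth target covariates and additive in three nuisance covariates. The nuisance functions are only assumed to be measurable and bounded by a known constant. We assume that the target parameter is identified, and that the nuisance covariates are analytic, determine the location, and have pairwise transversal contour lines. The semiparametric efficiency bound is then finite, but uniform estimation depends on the Blaschke curvature of the three families of contour lines. If the curvature vanishes identically, no estimator is uniformly consistent. Otherwise, a cross-fitting estimator built from crossings of contour lines through the data is uniformly root-$n$ consistent. Under a standard condition on the window, a version of it attains the efficiency bound at every nuisance value, along a set of sample sizes of logarithmic density one. For distances to three point sources, the curvature vanishes exactly when the sources are collinear.

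Keywords: Additive models, minimax estimation, semiparametric efficiency, thinning, three-webs.

## 1 Introduction

Semiparametric spatial point processes measure the effect of target covariates $y(u)$ on the locations of events while adjusting flexibly for nuisance covariates $z(u)$. Lin and Kang [2024] derived the efficiency bound for Poisson processes of this kind and attained it by cross-fitting on thinned subprocesses; see also Lin et al. [2025]. Their theory requires the covariates to have a joint density and the nuisance function to be estimated faster than $n^{-1/4}$, where $n$ is the order of the number of points.

This paper starts from a feature that separates their setting from i.i.d. regression: all covariates are functions on a plane. Three differentiable covariates cannot have a joint density. They also typically determine the location, in which case an unrestricted function of them absorbs the target effect. The natural remedy is the additive model

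$$\lambda(u)=\exp\{\theta^\top y(u)+\eta_1(z_1(u))+\eta_2(z_2(u))+\eta_3(z_3(u))\}. \tag{1}$$

With a single nuisance covariate, conditioning on its observed values removes the nuisance function, however rough that function is. We ask: *which triples of covariate maps can be adjusted for when the $\eta_j$ are only known to be bounded?*

The answer is geometric. The contour lines of $z_1,z_2,z_3$ form a *three-web*, which has a classical invariant called its curvature. Under the conditions in the abstract, stated formally in Assumption 1, there are exactly two cases, summarized in Table 1. The efficiency bound is finite in both, so it does not reveal which case holds. In the curved case the bound can also be attained, in the senses and under the window condition of Theorem 4.2.

| Web | Finite efficiency bound? | Minimax risk, bounded $\eta$ | Minimax risk, compact class of continuous $\eta$ |
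|---|---|---|---|
| Curved | Yes | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Flat | Yes | Bounded away from zero | Arbitrarily slow, for suitable classes |

Table 1: Summary of the results under Assumption 1.

We know of no earlier work linking web curvature to the estimability of a semiparametric parameter. Efficient estimation in partially linear additive regression was developed by Yu et al. [2011] for twice differentiable components and covariates with a joint density. Higher-order influence functions [Robins et al., 2008] weaken smoothness requirements, but for quadratic functionals a positive amount is necessary for root-$n$ estimation [Bickel and Ritov, 1988]. Ritov and Bickel [1990] showed that finite information bounds can be unattainable. Sei and Yano [2022] allow arbitrary marginal factors on a product space and prove consistency of a conditional likelihood. That likelihood permutes coordinates between observations, which would move our data off the covariate surface.

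We borrow three ideas. Joly et al. [1995] showed that curvature separates weak continuity of triple products from resonance, and Christ [2020] proved a quantitative smoothing inequality with a small unspecified exponent. We need the exponent $1/4$ and prove it directly. The use of independent folds for separate factors follows Newey and Robins [2018]. Our impossibility result has the form of those of Bahadur and Savage [1956] and Shah and Peters [2020].

## 2 Additive Semiparametric Spatial Point Processes

### 2.1 Setup

Let $A\subset\mathbb R^2$ be compact, with nonempty interior and a boundary of measure zero. We observe a Poisson process $X$ on $A$ with intensity $n\lambda$, where $\lambda$ is given by (1). By sufficiency, this is equivalent to an expanding window made of $n$ copies of $A$ with the same covariates.

For a known $M>0$, the parameter $\theta$ lies in $\Theta=\{\theta\in\mathbb R^k:|\theta|\le M\}$, and $\eta$ lies in the set $\mathcal H$ of triples of Borel functions bounded by $M$. Estimators may be randomized. A function of the form $\sum_j\nu_j(z_j)$ is called *additive*. Throughout, $\{i,j,l\}=\{1,2,3\}$.

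**Assumption 1.** There is a connected open set $U\supset A$ for which the following hold.

1. (*Smooth covariates*) On $U$, $y$ is $C^\infty$ and the $z_j$ are real-analytic.
2. (*Transversality*) At each point of $U$, any two of the $\nabla z_j$ are linearly independent.
3. (*Injectivity*) The map $z=(z_1,z_2,z_3)$ is injective on $A$.
4. (*Identification*) For $c\ne0$, the function $c^\top y$ is not a.e. equal on $A$ to an additive function with Borel components.

The next condition is needed only for exact efficiency. It is familiar from additive modeling [Breiman and Friedman, 1985].

**Assumption 2.** Let $f_j$ and $f_{ij}$ be the densities of the push-forwards of Lebesgue measure on $A$ under $z_j$ and $(z_i,z_j)$. Then $\iint f_{ij}^2/(f_if_j)<\infty$ for $i\neq j$.

Under Assumption 1, this holds when $A$ is the closure of a $C^1$ domain. Indeed, at most one contour line through a point is tangent to $\partial A$, so $\max\{f_i(z_i),f_j(z_j)\}$ is bounded below on $A$. Since $f_{ij}$ is bounded, the integral is at most a constant times $\int_A\{1/f_i(z_i)+1/f_j(z_j)\}\,du<\infty$.

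### 2.2 Review: The Curvature of a Three-Web

Use $(s,t)=(z_1,z_2)$ as local coordinates and write $z_3=\zeta(s,t)$. The curvature is

$$\kappa=\partial_s\partial_t\log|\zeta_s/\zeta_t|.$$

Its zero set is unchanged by permuting the covariates or by smoothly reparametrizing each of them [Blaschke and Bol, 1938]. By analyticity, either $\kappa\equiv0$ on $U$, and the web is *flat*, or $\kappa\neq0$ a.e., and the web is *curved*.

In the flat case $\zeta_s/\zeta_t=\psi_1'(s)/\psi_2'(t)$ locally, so $\psi_1(s)+\psi_2(t)$ is a function of $\zeta$. Hence near each point there are smooth $\psi_j$ with nonvanishing derivatives such that

$$\psi_1(z_1)+\psi_2(z_2)+\psi_3(z_3)=0. \tag{2}$$

### 2.3 Subwindows

Let $G$ be the interior of $A$, with the zeros of $\kappa$ removed in the curved case. At $u_0\in G$, choose nonzero $c_j$ with $\sum_jc_j\nabla z_j(u_0)=0$. A *cell* is the part of a small coordinate neighborhood of $u_0$ in $G$ where $|c_j(z_j-z_j(u_0))|\le r$ for all $j$.

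For small $r$, a cell is a slightly deformed copy of the hexagon $\{|x_1|,|x_2|,|x_1+x_2|\le r\}$. Every contour line that meets it does so in a set of length at least a constant times $r$. A *subwindow* $B$ is a finite union of such cells. It has two properties.

- **(B1)** The push-forward of Lebesgue measure on $B$ under $z_j$ has a density bounded above and below on $Z_j=z_j(B)$, a finite union of intervals. The map $(z_i,z_l)$ has boundedly many preimages in $B$, and its absolute Jacobian $J_{il}$ is bounded below. In particular, its push-forward density is bounded.
- **(B2)** By inclusion–exclusion, $1_B$ is a finite linear combination of functions $\chi\prod_j1_{I_j}(z_j)$, with $\chi\in C_c^\infty(G)$ and intervals $I_j$.

Fix subwindows $B_1\subset B_2\subset\cdots$ with union $G$. Constants in $\lesssim$ may depend on the covariates, $M$ and $B$, but not on $n$, $N$, $\theta$ or $\eta$.

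For $B$ equal to $A$ or to a subwindow, project $y$ in $L^2(B,\lambda)$ onto the closure of the additive functions with bounded components. Let $w_B$ be the residual, extended by zero, and put

$$S_B=\int w_Bw_B^\top\lambda\,du.$$

## 3 Estimation with Crossing Points

### 3.1 Overview

Suppose the web is curved. Fix a subwindow with $S_B\succeq c_BI$ on $\Theta\times\mathcal H$ for some $c_B>0$; Proposition 1 provides one. Only points in $B$ are used.

For smooth $h$ and bounded $a_i,a_l$, let $D_j^h(a_i,a_l)$ be the density of the push-forward under $z_j$ of the measure $h\,a_i(z_i)a_l(z_l)\,du$ on $B$. With $h_\theta=e^{\theta^\top y}$, the observed values of $z_j$ have intensity $np_j$, where

$$p_j=e^{\eta_j}D_j^{h_\theta}(e^{\eta_i},e^{\eta_l}).$$

The function $p_j$ is bounded above and below on $Z_j$, and it is as rough as $\eta_j$. We never estimate it. Instead we write

$$\lambda=Pe^{Lx^*},\qquad P=\prod_jp_j(z_j),\qquad Lx=\vartheta^\top y+\sum_j\varphi_j(z_j)\quad\text{for }x=(\vartheta,\varphi_1,\varphi_2,\varphi_3).$$

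The data points themselves will stand in for $P$. The remaining factors are averages along contour lines, which curvature makes regular enough to estimate. Put $T(g)=\int_BgP\,du$.

**Algorithm 1** (Cross-fitting with crossing points).

*Require:* $X\cap B$ and a resolution $N$ that is a power of two.

*Step 1.* Thin $X\cap B$ into two independent processes $X_1,X_2$ of intensity $n\lambda/2$.

*Step 2a.* For $v=1,2$, use $X_{3-v}$ to compute the pilots $\hat x=(\hat\vartheta,\hat\varphi)$ and $\hat w=y+\sum_j\hat\nu_j(z_j)$ of Section 3.3.

*Step 2b.* Let $\hat S$ be $\frac2n\sum_{u\in X_v}\hat w(u)\hat w(u)^\top$, with eigenvalues below $c_B$ raised to $c_B$. Compute $\hat T$ of Section 3.2, at resolution $N$, from a three-fold thinning of $X_v$. Set

$$\hat\theta^{(v)}=\hat\vartheta+\hat S^{-1}\Big\{\frac2n\sum_{u\in X_v}\hat w(u)-\hat T\big(\hat we^{L\hat x}\big)\Big\}.$$

*Return* $\hat\theta=(\hat\theta^{(1)}+\hat\theta^{(2)})/2$.

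### 3.2 Details of the Crossing Statistics

A *product function* is $g=h\prod_jb_j(z_j)$, with $h$ smooth and the $b_j$ bounded. Define

$$K_jg=b_j\,D_j^h(p_ib_i,p_lb_l),\qquad\text{so that}\qquad\int (K_jg)\,\varphi\,p_j=\int_Bg\,\varphi(z_j)P\,du. \tag{3}$$

Divide $\mathbb R$ into bins $[r/N,(r+1)/N)$, and let $\Pi_N$ denote averaging over bins. Take independent Poisson processes $X^1,X^2,X^3$ of intensity $m\lambda$ on $B$. A *crossing point* of $u\in X^i$ and $u'\in X^l$ is a point $v\in B$ with $z_i(v)=z_i(u)$ and $z_l(v)=z_l(u')$. Summing over all pairs and their crossing points, set

$$\hat K_jg(t)=b_j(t)\,\frac N{m^2}\sum_{u,u',v}\frac{h(v)\,b_i(z_i(v))\,b_l(z_l(v))}{J_{il}(v)}\,1\{z_j(v)\text{ is in the bin of }t\},$$

$$\hat T(g)=\frac1m\sum_{u\in X^3}\hat K_3g(z_3(u)).$$

These definitions extend linearly to given finite sums of product functions. The crossing points act like the dummy points of Berman and Turner [1992], except that their intensity already contains the unknown rough factors.

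### 3.3 Details of the Pilot Estimators

Use the inner product $\langle x,x'\rangle=\vartheta^\top\vartheta'+\sum_j\int\varphi_j\varphi_j'p_j$. The kernel $\mathcal N$ of $L$ on $B$ is known, finite-dimensional, and consists of bounded functions (Appendix A). Fix a basis $q_1,\dots,q_d$ of it.

Let $x^*$ be $(\theta,(\eta_j-\log p_j)_j)$ minus its orthogonal projection $q^*$ on $\mathcal N$. It is a zero of

$$\Gamma(x)=\Big(T(ye^{Lx})-\int_By\lambda,\ \ (K_je^{Lx}-1)_j\Big)+\sum_r\langle x,q_r\rangle q_r.$$

For each coordinate $y^\circ$ of $y$, write the corresponding coordinate of $w_B$ as $y^\circ+Lx^\circ$, with $x^\circ=(0,\nu_1,\nu_2,\nu_3)$ orthogonal to $\mathcal N$. Then $x^\circ$ is a zero of

$$\Gamma^\circ(x)=\Big(0,\ \big(K_j\{(y^\circ+Lx)e^{Lx^*}\}\big)_j\Big)+\sum_r\langle x,q_r\rangle q_r.$$

To estimate $\Gamma$, replace $T$ and $K_j$ by $\hat T$ and $\hat K_j$. The terms $\int_By\lambda$ and $\langle x,q_r\rangle=\int_B\sum_j(\varphi_jq_{rj})(z_j)\lambda$ are replaced by sums over $X^1$ divided by $m$.

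Starting from zero, take $\lceil C_2\log n\rceil$ steps

$$x\leftarrow\operatorname{clip}\{x-\gamma\hat\Gamma(x)\},$$

where clip projects $\vartheta$ on $\Theta$ and truncates each $\varphi_j$ to $[-C_1,C_1]$. The result is $\hat x$. Run the same recursion for each $\Gamma^\circ$, with $\hat x$ in place of $x^*$, to obtain the $\hat\nu_j$.

Every step uses three fresh thinned folds, so $m\asymp n/\log n$, and a resolution $N_0\asymp m^{4/3}$ that is a power of two. The constants $\gamma,C_1,C_2$ depend only on the covariates, $M$ and $B$; they are chosen in Appendix D.

## 4 Theory

### 4.1 Semiparametric Efficiency Lower Bound

The matrix $S_A$ is the efficient information of Lin and Kang [2024] for an additive nuisance space. Submodels with bounded additive directions are regular exponential families. So $S_A^{-1}$ is the usual convolution bound at interior parameter values [van der Vaart, 1998, Chapter 25]. We call $\hat\theta$ *efficient* at $(\theta,\eta)$ if

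$$\sqrt n(\hat\theta-\theta)=S_A^{-1}n^{-1/2}\sum_{u\in X}w_A(u)+o_p(1),$$

which implies convergence to $N(0,S_A^{-1})$.

**Proposition 1** (Finite Efficiency Bound). *Suppose Assumption 1 holds, with the web flat or curved. For all large $r$ there is $c>0$ such that $S_A\succeq S_{B_r}\succeq cI$ on $\Theta\times\mathcal H$. If Assumption 2 also holds, then $w_{B_r}\to w_A$ in $L^2(A)$ at every $(\theta,\eta)$.*

### 4.2 Curved Webs: Root-$n$ Consistency and Efficiency

Curvature enters through one inequality.

**Lemma 1** (Smoothing). *Suppose Assumption 1 holds and the web is curved. For smooth $h$ and Borel functions $a,b$ bounded by one,*

$$\|D_j^h(a,b)\|_\infty\lesssim1,\qquad\|(I-\Pi_N)D_j^h(a,b)\|_2\lesssim N^{-1/4}.$$

*The constants depend on $h$ only through bounds on finitely many of its derivatives.*

Consequently $\hat T$ has bias of order at most $N^{-1/4}$. Its third-order fluctuation has standard deviation of order at most $\sqrt N n^{-3/2}$. Both equal $n^{-1/2}$ at $N=n^2$, a resolution far finer than the spacing of the data. To refine the bias, define

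$$\tau_N(a)=\sum_{r\ge0}2^{-r/4}\big\|(\Pi_{2^{r+1}N}-\Pi_{2^rN})a\big\|_2.$$

The differences $\Pi_{2R}-\Pi_R$ are mutually orthogonal projections. Hence, using Young's inequality for the second bound,

$$\tau_N(a)\lesssim\|(I-\Pi_N)a\|_2,\qquad\sum_{N=1,2,4,\dots}\tau_N(a)^2\lesssim\|a\|_2^2. \tag{4}$$

**Theorem 4.1** (Expansion of $\hat\theta$). *Suppose Assumption 1 holds, the web is curved, and $B$ is as in Section 3.1. For all large $n$, all powers of two $N\in[n^{4/3},n^2]$, and all $(\theta,\eta)\in\Theta\times\mathcal H$,*

$$\mathbb E\Big|\sqrt n(\hat\theta-\theta)-S_B^{-1}n^{-1/2}\sum_{u\in X}w_B(u)\Big|\lesssim\frac{\sqrt N}{n}+\Big(\frac{n^2}N\Big)^{1/4}\tau_N(1_{Z_3}e^{\eta_3})+\frac{(\log n)^{2/3}}{n^{1/6}}. \tag{5}$$

A set $\mathcal I$ of integers has logarithmic density one if $(\log n)^{-1}\sum_{m\in\mathcal I,\,m\le n}m^{-1}\to1$.

**Theorem 4.2** (Estimation without Smoothness). *Suppose Assumption 1 holds and the web is curved.*

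*(a) There is an estimator with $\sup_{\Theta\times\mathcal H}\mathbb E|\hat\theta-\theta|=O(n^{-1/2})$.*

*If Assumption 2 also holds, then:*

*(b) Let $\mathcal K\subset\mathcal H$ be any class whose third components form a relatively compact subset of $L^2(z_3(A))$. There is an estimator that is efficient at every point of $\Theta\times\mathcal K$.*

*(c) There is a single estimator that, at every $(\theta,\eta)\in\Theta\times\mathcal H$, is efficient along a set of sample sizes of logarithmic density one. The set may depend on $(\theta,\eta)$.*

In part (b), any fixed modulus of continuity for one component suffices, however weak. The other two components can be arbitrary bounded functions.

### 4.3 Flat Webs: Impossibility

When the web is flat, three fast oscillations can resonate through (2) and imitate a change in $\theta$.

**Theorem 4.3** (No Uniformly Consistent Estimator). *Suppose Assumption 1 holds and the web is flat. There are constants $c,C>0$ for which the following hold.*

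*(a) For every $n$, $\theta$, bounded $\eta$, $|\delta|\le c$ and event $E$,*

$$\mathbb P_{\theta+\delta,\eta}(E)\le\sup_{\eta'}\mathbb P_{\theta,\eta'}(E),$$

*where $\eta'-\eta$ ranges over continuous triples of sup-norm at most $C|\delta|^{1/3}$.*

*(b) $\inf_n\inf_{\hat\theta}\sup_{\Theta\times\mathcal H}\mathbb E|\hat\theta-\theta|>0$.*

*(c) For every positive sequence $r_n\to0$, there is a class $\mathcal K\subset\mathcal H$ of continuous triples, compact in sup-norm, such that $\inf_{\hat\theta}\sup_{\Theta\times\mathcal K}\mathbb E|\hat\theta-\theta|\ge r_n$ for all large $n$.*

By part (a), a valid test of $\theta$ has no power beyond its size against a fixed nearby alternative, at any sample size.

## 5 Examples

### 5.1 Distances to Three Sources

Distances to point sources are standard covariates in spatial epidemiology [Diggle, 1990]. Let $z_j(u)=|u-s_j|$ for distinct sites $s_1,s_2,s_3$. Let $A$ be connected and avoid the lines through pairs of sites. Conditions 1–3 of Assumption 1 then hold for smooth $y$. The web is flat exactly when the sites are collinear, a distinction that also appears in the distance problem of Elekes and Szabó [2012].

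If the sites are collinear, the squares $z_j^2$ satisfy an affine relation, so the web is flat. Otherwise, let $\beta_j(u)$ be the barycentric coordinates of $u$. Then $\sum_j\beta_j\,d(z_j^2)=0$. In the coordinates $(z_1^2,z_2^2)$, the curvature is therefore the rational function $\partial_1\partial_2\log|\beta_1/\beta_2|$ of $u$. At a generic point of the line $\beta_2=0$, circles about $s_1$ and $s_2$ cross the line transversally. So the term $(\partial_1\beta_2)(\partial_2\beta_2)/\beta_2^2$ gives a double pole, and the web is curved.

Thus an identified effect is uniformly root-$n$ estimable for any nondegenerate triangle of sources. It is not uniformly consistently estimable for three sources on a straight road.

### 5.2 An Arbitrarily Small Bend

Let $A$ be a disc in the open positive quadrant, with coordinates $(s,t)$. Take $y=st^2$ and $z=(s,\,t,\,s+t+\epsilon s^2t)$, where $\epsilon\ge0$. Then $\kappa=2\epsilon/(1+2\epsilon st)^2$.

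To check identification, suppose $y$ were additive. Its components would be square integrable on a cell, by Step 3 of Appendix A. Applying $\partial_s\partial_t$ in the sense of distributions, and using coordinates $(s,\zeta)$, gives

$$\frac{2(\zeta-s)}{1+\epsilon s^2}=\nu_3''(\zeta)\{1+\epsilon s^2+2\epsilon s(\zeta-s)\}+2\epsilon s\,\nu_3'(\zeta).$$

The right side is a polynomial in $s$, and is constant in $s$ if $\epsilon=0$. The left side is not of this form, a contradiction. So the minimax risk is $O(n^{-1/2})$ for every $\epsilon>0$ and is bounded away from zero at $\epsilon=0$.

## 6 Discussion

For three additive nuisance effects on the plane, and under Assumption 1, curvature decides uniform estimability. It is a property of the known covariate maps, so it can be checked before any events are observed.

The results have limits. They concern Poisson processes on a fixed covariate landscape, and we have not studied the estimator numerically. Theorem 4.2 does not give efficiency simultaneously at every nuisance value and along the full sequence of sample sizes. We do not claim that the exponent in Lemma 1 is optimal, and any larger exponent would close this gap by the same proof. We have not determined how much smoothness restores root-$n$ estimation for flat webs. With four or more nuisance covariates, Theorem 4.3 applies whenever some triple satisfies its hypotheses, but the positive result would need a multilinear version of Lemma 1.

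## Appendix A: Proof of Proposition 1

**Step 1: closed range.** For a subwindow $B$, consider the map $L_0\varphi=\sum_j\varphi_j(z_j)$ from $\bigoplus_jL^2(Z_j)$ to $L^2(B)$. Weight each $L^2(Z_j)$ by its push-forward density. Then $L_0^*L_0-I$ is a matrix of integral operators whose kernels are bounded, by (B1). It is therefore compact and maps into bounded functions. By Fredholm theory, $L_0$ has closed range and a finite-dimensional kernel of bounded functions.

**Step 2: gluing.** Suppose a function $f$ lies in this range on every $B_r$. We claim that $f$ is additive a.e. on $A$, with Borel components.

The triples representing $f$ on $B_r$ form a nonempty finite-dimensional affine space $\mathcal V_r$. For fixed $r$, the restrictions of $\mathcal V_{r'}$, $r'\ge r$, form a decreasing sequence of nonempty affine subspaces, so they stabilize. The restriction maps between these stable subspaces are onto. We can thus choose a compatible sequence of triples, which proves the claim.

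The subspaces $\{c:c^\top y\text{ is in the range of }L_0\text{ on }B_r\}$ decrease in $r$. By the claim and identification, their intersection is $\{0\}$, so they equal $\{0\}$ for large $r$. Now $c^\top S_Bc$ is the squared $L^2(B,\lambda)$ distance from $c^\top y$ to the additive functions. It increases with $B$, and $\lambda$ is uniformly bounded below. This proves the first assertion. It also shows that the kernel $\mathcal N$ of $L$ is that of $L_0$.

**Step 3: integrability.** Under Assumption 2, if $f=\sum_j\nu_j(z_j)\in L^2(A)$, then each term is in $L^2(A)$.

To see this, let $F(t)=\sum_j|\{u\in A:|\nu_j(z_j)|>t\}|$. Cauchy–Schwarz and Assumption 2 give

$$\big|\{|\nu_j(z_j)|>t,\ |\nu_i(z_i)|>t/3\}\big|\le\epsilon(t)F(t/3),\qquad\epsilon(t)\to0.$$

Hence $F(t)\le3|\{|f|>t/3\}|+6\epsilon(t)F(t/3)$. Since eventually $54\epsilon(t)\le1/2$, we get $\int_0^RtF(t)\,dt\le C+\frac12\int_0^RtF(t)\,dt$ for every $R$. So $\int_0^\infty tF(t)\,dt<\infty$, as required. By (B1), the same argument applies with a cell in place of $A$.

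**Step 4: convergence.** Let $W_B\subset L^2(A,\lambda)$ consist of the functions that vanish off $B$ and are orthogonal to the bounded additive functions. Then $w_B$ is the projection of $y$ on $W_B$, and the $W_{B_r}$ increase inside $W_A$.

Suppose $f\in W_A$ is orthogonal to every $W_{B_r}$. Steps 1–3 show that $f$ is additive with square integrable terms, so $f=0$. Thus $\bigcup_rW_{B_r}$ is dense in $W_A$, and the projections converge. ∎

## Appendix B: Proof of Lemma 1

We use the following theorem of Hörmander [1973]; see Stein [1993, Chapter IX, §1]. Let $\Psi$ be a smooth real phase on $\mathbb R^3\times\mathbb R^3$, and let $\mathcal A$ be a smooth compactly supported amplitude. If $\det\partial_\xi\partial_{\xi'}\Psi\ne0$ on the support of $\mathcal A$, then

$$\Big|\iint e^{i\Lambda\Psi(\xi,\xi')}\mathcal A(\xi,\xi')F(\xi)F'(\xi')\,d\xi\,d\xi'\Big|\le C\Lambda^{-3/2}\|F\|_2\|F'\|_2.$$

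The constant is uniform given bounds on the support, on finitely many derivatives, and on the determinant from below. The determinant that arises here is the rotational curvature of Phong and Stein [1986].

The sup-norm bound follows from (B1). By symmetry, take $j=3$. By (B2), we may replace $h1_B$ by a weight $h\in C_c^\infty(G)$. The indicators in $z_1,z_2$ are absorbed into $a,b$. Multiplying a bounded function by the indicator of an interval adds $O(N^{-1/2})$ to its approximation error.

By a partition of unity, $h$ has support of diameter at most $\delta_0/4$ inside a fixed coordinate square on which $\zeta_s,\zeta_t,\kappa\neq0$. The number $\delta_0$ is chosen below and depends only on $\zeta$ and the square. After absorbing the Jacobian into $h$, the Fourier transform of $D=D_3^h(a,b)$ is

$$\hat D(\xi)=\iint e^{-i\xi\zeta(s,t)}a(s)b(t)h(s,t)\,ds\,dt.$$

Take $\rho\ge0$ in $C_c^\infty((1/4,4))$, equal to one on $[1/2,2]$. For $R\ge1$,

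$$\int_R^{2R}|\hat D|^2\lesssim R\,\mathcal I_R,\qquad\mathcal I_R=\iint\rho(\sigma)\rho(\sigma')|\hat D(R\sigma\sigma')|^2\,d\sigma\,d\sigma'.$$

Expand the square as an integral over $(s,t)$ and $(s',t')$, and insert a smooth dyadic partition in the distance between these points. Distances $O(1/R)$ contribute $O(R^{-2})$.

For the piece at dyadic distance $\delta\in[1/R,\delta_0]$, put $(s',t')=(s+\delta\alpha,t+\delta\beta)$, where $1/2\le|(\alpha,\beta)|\le2$. With $\Lambda=R\delta$, this piece equals

$$\delta^2\int e^{i\Lambda\sigma\sigma'\Phi}\,\mathcal A_\delta\cdot a(s)a(s+\delta\alpha)\cdot b(t)b(t+\delta\beta),\qquad\Phi=\frac{\zeta(s+\delta\alpha,t+\delta\beta)-\zeta(s,t)}\delta. \tag{6}$$

The integral is over $(\sigma,s,\alpha)$ and $(\sigma',t,\beta)$. Both $\Phi$ and the amplitude $\mathcal A_\delta$ are smooth uniformly down to $\delta=0$, where $\Phi=\alpha\zeta_s+\beta\zeta_t$.

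The mixed Hessian determinant of $\sigma\sigma'\Phi$ in these two groups of variables is $(\sigma\sigma')^2\Delta$, where

$$\Delta=\det\begin{pmatrix}\Phi&\Phi_t&\Phi_\beta\\ \Phi_s&\Phi_{st}&\Phi_{s\beta}\\ \Phi_\alpha&\Phi_{\alpha t}&\Phi_{\alpha\beta}\end{pmatrix}.$$

At $\delta=0$, subtract $\alpha$ times the third row from the first, and then $\beta$ times the third column from the first. This gives

$$\Delta=\det\begin{pmatrix}0&\beta\zeta_{tt}&\zeta_t\\ \alpha\zeta_{ss}&\alpha\zeta_{sst}+\beta\zeta_{stt}&\zeta_{st}\\ \zeta_s&\zeta_{st}&0\end{pmatrix}=-\zeta_s\zeta_t\big\{\alpha\zeta_s(\log|\zeta_s|)_{st}+\beta\zeta_t(\log|\zeta_t|)_{st}\big\}.$$

Where also $\Phi=0$, we have $\beta\zeta_t=-\alpha\zeta_s$ and $\alpha\neq0$, so

$$\Delta=-\alpha\,\zeta_s^2\,\zeta_t\,\kappa\ne0.$$

By compactness, there are $c,\delta_0>0$ such that $|\Delta|\ge c$ whenever $|\Phi|\le2c$ and $\delta\le\delta_0$.

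Split (6) by a smooth cutoff in $\Phi$. The part where $|\Phi|\le2c$ is $O(\delta^2\Lambda^{-3/2})$ by Hörmander's theorem. The part where $|\Phi|\ge c$ is $O(\delta^2\Lambda^{-2})$ after two integrations by parts in $\sigma$. So (6) is $O(\delta^{1/2}R^{-3/2})$.

Summing over $\delta$ gives $\mathcal I_R\lesssim R^{-3/2}$, and hence $\int_{R\le|\xi|\le2R}|\hat D|^2\lesssim R^{-1/2}$. By Plancherel's theorem, $\|D(\cdot+\epsilon)-D\|_2^2\lesssim|\epsilon|^{1/2}$. Finally,

$$\|(I-\Pi_N)D\|_2^2\le\frac N2\int_{|\epsilon|\le1/N}\|D(\cdot+\epsilon)-D\|_2^2\,d\epsilon\lesssim N^{-1/2}.\qquad∎$$

## Appendix C: Moments of the Crossing Statistics

**Lemma 2.** *In the setting of Section 3, let $g$ be a sum of boundedly many product functions. Suppose their factors $b_j$, and the derivatives of their factors $h$, are uniformly bounded. Then:*

1. $\mathbb E\|\hat K_jg-K_jg\|_2^2\lesssim N^{-1/2}+m^{-1}+Nm^{-2}$.
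2. $|\mathbb E\hat T(g)-T(g)|\lesssim N^{-1/4}\sum\tau_N(p_3b_3)$, *where the sum is over the terms of $g$.*
3. $\operatorname{Var}\hat T(g)\lesssim m^{-1}\big(\sum_j\|K_jg\|_2^2+N^{-1/4}\big)+m^{-2}+Nm^{-3}$.

*Proof.* All kernels below are linear in $g$, so we describe them for one product function. The values $z_j(X^j)$ form independent Poisson processes with intensities $mp_j$.

Take $r\le3$ of these processes, and let $V$ be $m^{-r}$ times the sum of a kernel $H$ over their product. The Hoeffding decomposition gives

$$\operatorname{Var}V=\sum_{J\ne\emptyset}m^{-|J|}\|H_J\|^2, \tag{7}$$

where $H_J$ integrates out the variables outside $J$ against the $p_j$, and the norm is weighted by the remaining $p_j$.

The kernel of $\hat T(g)$ is

$$H(t_1,t_2,t_3)=Nb_1(t_1)b_2(t_2)b_3(t_3)\sum_{v\in B:\,z_1(v)=t_1,\,z_2(v)=t_2}\frac{h(v)}{J_{12}(v)}1\{z_3(v)\text{ is in the bin of }t_3\}.$$

With $t_3$ fixed, it is also the kernel of $\hat K_3g(t_3)$. By (B1), $|H|\lesssim N$ and $\int|H|\,dt_3\lesssim1$.

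By the area formula, $\int|H|\,dt_2$ is at most a constant times $N$ times the integral of the pair density of $(z_1,z_3)$ over one bin. So it is bounded, and so is $\int|H|\,dt_1$. It follows that $\iint H^2\,dt_1dt_2\lesssim N$ for each $t_3$.

Write $D=D_3^h(p_1b_1,p_2b_2)$. The area formula gives $\mathbb E\hat K_3g=b_3\Pi_ND$. Lemma 1 and (7) now prove part 1 for $j=3$, and the other indices are symmetric.

Next,

$$T(g)-\mathbb E\hat T(g)=\int p_3b_3\,(I-\Pi_N)D.$$

Expand $I-\Pi_N$ into the projections $\Pi_{2R}-\Pi_R$, $R=2^rN$, and apply Lemma 1 to each. This proves part 2.

In part 3, the terms of (7) with $|J|\ge2$ contribute $O(m^{-2}+Nm^{-3})$. We have $H_{\{3\}}=b_3\Pi_ND$, which is within $O(N^{-1/4})$ of $K_3g$ in $L^2$. Also,

$$K_1g-H_{\{1\}}=b_1D_1^h\big(p_2b_2,(I-\Pi_N)(p_3b_3)\big).$$

This function is bounded. Its integral against any $|f|\le1$ equals $\int p_3b_3\,(I-\Pi_N)D_3^h(fb_1,p_2b_2)$, which is $O(N^{-1/4})$. Hence its $L^1$ norm, and so its squared $L^2$ norm, is $O(N^{-1/4})$. The same holds for $H_{\{2\}}$. ∎

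## Appendix D: Proofs of Theorems 4.1 and 4.2

Call a function on $\mathbb R$ *regular* if it is uniformly bounded and $\|(I-\Pi_N)f\|_2\lesssim N^{-1/4}$ for all $N$. If $F$ is Lipschitz, then

$$\|(I-\Pi_N)F(f_1,\dots,f_r)\|_2\le\|F(f_1,\dots,f_r)-F(\Pi_Nf_1,\dots,\Pi_Nf_r)\|_2.$$

So Lipschitz functions of regular functions are regular. Functions defined on $Z_j$ are extended by zero, and $1_{Z_j}$ is regular.

**Step 1: the targets are bounded and regular.** The norms induced by $\langle\cdot,\cdot\rangle$ are uniformly equivalent over the parameter space. Appendix A shows that $L$ has closed range and kernel $\mathcal N$. Decomposing $x$ along $\mathcal N$ and its orthogonal complement gives

$$\|Lx\|_{L^2(B)}^2+\sum_r\langle x,q_r\rangle^2\gtrsim\|x\|^2. \tag{8}$$

The functions $\eta_j-\log p_j$ are uniformly bounded on $Z_j$. So $q^*$ and $x^*$ are uniformly bounded too. Since $Lq^*=0$, on $Z_3$ we have

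$$q^*_3=-\{D_3^1(q^*_1,1)+D_3^1(1,q_2^*)\}/D_3^1(1,1).$$

The denominator is bounded below, so $q_3^*$ is regular by Lemma 1.

By (8), $\|x^\circ\|\lesssim1$. With $a_j=e^{\eta_j}$, orthogonality of $w_B$ to functions of $z_j$ reads

$$\nu_j=-\frac{D_j^{y^\circ h_\theta}(a_i,a_l)+D_j^{h_\theta}(\nu_ia_i,a_l)+D_j^{h_\theta}(a_i,\nu_la_l)}{D_j^{h_\theta}(a_i,a_l)}.$$

The pair densities are bounded, so $\|D_j^h(a,b)\|_\infty\lesssim\|a\|_2\|b\|_\infty$, and symmetrically in $a,b$. Thus the $\nu_j$ are uniformly bounded, and then regular by Lemma 1. Choose $C_1$ to bound the function components of $x^*$ and of every $x^\circ$.

**Step 2: the pilots.** By (3),

$$\langle\Gamma(x),x'\rangle=\int_B(e^{Lx}P-\lambda)\,Lx'\,du+\sum_r\langle x,q_r\rangle\langle x',q_r\rangle.$$

On the clipped set, this identity and (8) give $\langle\Gamma(x),x-x^*\rangle\ge c\|x-x^*\|^2$ and $\|\Gamma(x)\|\le C\|x-x^*\|$. For $\gamma=c/C^2$, an exact step therefore shrinks $\|x-x^*\|$ by a fixed factor $\varrho<1$. Clipping is nonexpansive and fixes $x^*$.

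Each step uses fresh folds. By Lemma 2 with $N_0\asymp m^{4/3}$, conditionally on earlier steps,

$$\mathbb E\|\hat\Gamma(x)-\Gamma(x)\|^2\lesssim m^{-2/3}.$$

So the root mean squared errors of the iterates satisfy $e_{r+1}\le\varrho e_r+O(m^{-1/3})$. Choose $C_2$ so that $\varrho^{C_2\log n}\le n^{-1}$. Then $\mathbb E\|\hat x-x^*\|^2\lesssim\rho_n^2$, where $\rho_n=(\log n/n)^{1/3}$.

The same argument applies to $\Gamma^\circ$, because $\langle\Gamma^\circ(x),x'\rangle$ equals $\int_B(y^\circ+Lx)Lx'\,\lambda$ plus the same penalty. Replacing $x^*$ by $\hat x$ adds an error $O(\|\hat x-x^*\|)$ at each step. Let $\varepsilon$ be the sum of the norms of all the pilot errors. We have shown that

$$\mathbb E\varepsilon^2\lesssim\rho_n^2.$$

**Step 3: the one-step correction.** Condition on the pilots, which are independent of $X_v$, and put $\hat g=\hat we^{L\hat x}$. Since $\int w_B\lambda=0$, the braces in Step 2b of Algorithm 1 equal

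$$\frac2n\sum_{u\in X_v}w_B(u)+\int_B\hat w\,\big(1-e^{L(\hat x-x^*)}\big)\lambda\,du+\xi_1-\xi_2. \tag{9}$$

Here $\xi_1$ is the centered version of $\frac2n\sum_{u\in X_v}(\hat w-w_B)(u)$, and $\xi_2=\hat T(\hat g)-T(\hat g)$. Clearly $\mathbb E|\xi_1|\lesssim n^{-1/2}\rho_n$.

All the functions involved are bounded, and $w_B$ is orthogonal to additive functions. So the integral in (9) equals $-S_B(\hat\vartheta-\theta)+O(\varepsilon^2)$.

For the variance of $\xi_2$, note that $K_j(w_Be^{Lx^*})=0$. By (3), $K_j$ is bounded on $L^2(B)$, so $\|K_j\hat g\|_2\lesssim\varepsilon$. By Lemma 2, and since $N\le n^2$, the conditional standard deviation of $\xi_2$ is at most a constant times

$$n^{-1/2}(\varepsilon+N^{-1/8})+\sqrt N\,n^{-3/2}.$$

For the bias, each term of $\hat g$ has $b_3=e^{\hat\varphi_3}$ or $b_3=\hat\nu_3e^{\hat\varphi_3}$. Put $a=1_{Z_3}e^{\eta_3}$. Then $p_3b_3$ is within $O(\varepsilon)$ in $L^2$ of $af$, where $f=e^{-q_3^*}$ or $f=\nu_3e^{-q_3^*}$ is regular.

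Multiplication by $\Pi_Rf$ commutes with $\Pi_{2R}-\Pi_R$, so

$$\|(\Pi_{2R}-\Pi_R)(af)\|_2\lesssim\|(\Pi_{2R}-\Pi_R)a\|_2+R^{-1/4}.$$

By Lemma 2, the conditional bias of $\xi_2$ is at most a constant times $N^{-1/4}\{\tau_N(a)+N^{-1/4}+\varepsilon\}$.

Raising eigenvalues is a projection onto a convex set that contains $S_B$. Hence $\mathbb E|\hat S-S_B|^2\lesssim\rho_n^2$, and $\hat S^{-1}$ is bounded. Substituting (9) and using Cauchy–Schwarz,

$$\mathbb E\Big|\hat\theta^{(v)}-\theta-S_B^{-1}\frac2n\sum_{u\in X_v}w_B(u)\Big|\lesssim\rho_n^2+\frac{N^{-1/8}}{\sqrt n}+\frac{\sqrt N}{n^{3/2}}+N^{-1/4}\{\tau_N(a)+N^{-1/4}+\rho_n\}.$$

For $N\ge n^{4/3}$, each of $n^{-1/2}N^{-1/8}$, $N^{-1/2}$ and $N^{-1/4}\rho_n$ is $O(\rho_n^2)$. Averaging over $v$ and multiplying by $\sqrt n$ proves Theorem 4.1. ∎

**Proof of Theorem 4.2.** For (a), fix $B$ from Proposition 1 and take $N\asymp n^2$ in (5). The right side is bounded by (4), and the linear term has bounded variance.

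For (b) and (c), consider large $r$ and let $C^{(r)}$ be the constant in (5) for $B_r$. Choose $\ell_r\ge1$ with $C^{(r)}\ell_r^{-1/2}\le1/r$. Let $N(n,r)$ be the largest power of two not exceeding $n^2/\ell_r$, and put $a_r=1_{z_3(B_r)}e^{\eta_3}$. For $n$ large in terms of $r$, the left side of (5) is at most

$$1/r+\tilde C_r\{\tau_{N(n,r)}(a_r)+n^{-1/7}\}, \tag{10}$$

for a constant $\tilde C_r$.

Now let $r=r(n)$ increase slowly to infinity. By Proposition 1, $S_{B_r}^{-1}w_{B_r}\to S_A^{-1}w_A$ in $L^2$. These functions integrate to zero against $\lambda$, so the linear term in (5) differs from the efficient one by $o_p(1)$. It remains to make (10) small.

In (b), for fixed $r$ the functions $a_r$ form a relatively compact set, and $\Pi_N\to I$ strongly. By (4), $\sup_{\mathcal K}\tau_N(a_r)\to0$. So (10) tends to zero if $r(n)$ grows slowly enough.

In (c), for fixed $r$ the sum of $1/n$ over all $n$ with a given value of $N(n,r)$ is bounded by an absolute constant. By (4),

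$$\sum_nn^{-1}\tau_{N(n,r)}(a_r)^2\le C,$$

uniformly in $r$ and $\eta$. Choose $r(n)$, independently of $\eta$, so slowly that $\sum_{r\le r(n)}\tilde C_r^2=o(\log n)$. Then the square of (10) tends to zero in logarithmic mean. By Markov's inequality and a diagonal argument, (10) tends to zero along a set of logarithmic density one. ∎

## Appendix E: Proof of Theorem 4.3

**Step 1: an expansion in triple products.** Around each $u_0\in A$, take an open set $V$ on which $(z_1,z_2)$ are coordinates and (2) holds. By injectivity and compactness, there are open intervals $I_j\ni z_j(u_0)$ such that every $u\in A$ with $z(u)\in I_1\times I_2\times I_3$ lies in $V$. We may assume that $\psi_j$ is defined on $I_j$ and that $I_1\times I_2\subset(z_1,z_2)(V)$.

Choose finitely many smooth product bumps $\beta(z)=\prod_j\beta_j(z_j)$, supported in such boxes, whose sum is positive on $z(A)$. The function $(e^{\delta^\top y}-1)/\sum\beta(z)$ on $A$ has a smooth extension whose derivatives are all $O(|\delta|)$.

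In each box, multiply this extension by a cutoff equal to one on the support of $\beta_1\beta_2$, and expand it in a real Fourier series in $(z_1,z_2)$. The coefficient of index $\ell\in\mathbb Z^2$ is $O(|\delta|(1+|\ell|)^{-10})$. Multiplying by the bumps and summing gives, on $A$,

$$e^{\delta^\top y}=1+\sum_rc_r\prod_jb_{rj}(z_j),\qquad c_r\ge0,\qquad\sum_rc_r^{1/3}\lesssim|\delta|^{1/3}. \tag{11}$$

The $b_{rj}$ are continuous and bounded by one. For each $r$ there are functions $\psi_{rj}$, with nonvanishing derivatives near the supports of the $b_{rj}$, that satisfy (2) near every $u\in A$ where $\prod_jb_{rj}(z_j(u))\ne0$.

**Step 2: resonance.** Let the $\omega_r$ be i.i.d. uniform on $[-R,R]$. Define

$$a_j^\omega(t)=1+\sum_r(4c_r)^{1/3}b_{rj}(t)\cos\{\omega_r\psi_{rj}(t)\},\qquad\eta_j^\omega=\eta_j+\log a_j^\omega.$$

For small $\delta$, the difference $\eta^\omega-\eta$ is continuous and has sup-norm at most $C|\delta|^{1/3}$. The intensity at $(\theta,\eta^\omega)$ is $n\lambda F_\omega$, where $F_\omega=\prod_ja_j^\omega(z_j)$.

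Writing cosines as exponentials gives

$$F_\omega(u)=\sum_\alpha C_\alpha(u)\exp\Big\{i\sum_r\omega_r\Phi_{\alpha r}(u)\Big\},\qquad\sum_\alpha\|C_\alpha\|_\infty<\infty.$$

For each $j$, the label $\alpha$ selects either the constant term of $a_j^\omega$, or an index $r$ and a sign. The phase $\Phi_{\alpha r}$ is the signed sum of the $\psi_{rj}(z_j)$ over those $j$ that select $r$.

Call $\alpha$ *resonant* if its three selections are identical. By (2), resonant terms have zero phase. Their sum is

$$1+\sum_r4c_r\cdot\tfrac28\prod_jb_{rj}(z_j)=e^{\delta^\top y}.$$

For any other $\alpha$, take an index $r$ that it selects. Then $\nabla\Phi_{\alpha r}\neq0$ wherever $C_\alpha\neq0$. If one or two of the $j$ select $r$, this follows from transversality. If all three do, their signs differ, and (2) gives $\Phi_{\alpha r}=\pm2\psi_{rj}(z_j)$ for some $j$. In either case, every level set of $\Phi_{\alpha r}$ in $\{C_\alpha\ne0\}$ has measure zero.

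**Step 3: the mixture converges.** Fix $n$ and let $R\to\infty$. We use the fact that $\mathbb Ee^{i\omega_rx}\to0$ for $x\ne0$.

For almost every $(u_1,\dots,u_m)$, expand $\prod_{s\le m}F_\omega(u_s)$. Every term with a nonresonant factor has a nonzero coefficient of some $\omega_r$ in its phase. By dominated convergence,

$$\mathbb E_\omega\prod_{s\le m}F_\omega(u_s)\to\prod_{s\le m}e^{\delta^\top y(u_s)}.$$

The same reasoning, applied to the second moment of each nonresonant integral, shows that $\int_AF_\omega\lambda\to\int_Ae^{\delta^\top y}\lambda$ in probability.

The likelihood ratio of $\mathbb P_{\theta,\eta^\omega}$ to $\mathbb P_{\theta,\eta}$ is

$$\prod_{u\in X}F_\omega(u)\cdot\exp\Big\{-n\int_A(F_\omega-1)\lambda\Big\}.$$

Since $F_\omega$ is bounded, the average of this ratio over $\omega$ converges almost surely to the likelihood ratio of $\mathbb P_{\theta+\delta,\eta}$. By Scheffé's lemma,

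$$\mathbb E_\omega\mathbb P_{\theta,\eta^\omega}\to\mathbb P_{\theta+\delta,\eta}\quad\text{in total variation.} \tag{12}$$

This proves (a).

**Step 4: risk bounds.** Take $\theta=0$ and $\eta=0$, and take $\delta\neq0$ so small that all the parameters lie in $\Theta\times\mathcal H$. Choose $R$ so that the total variation distance in (12) is at most $1/10$.

The test that rejects when $|\hat\theta|\ge|\delta|/2$ has error probabilities summing to at least $9/10$. Hence every estimator has risk at least $|\delta|/5$ at $(\delta,0)$ or at some $(0,\eta^\omega)$. This proves (b).

For (c), apply this bound at each large $n$, with $|\delta_n|=5r_n$ and a suitable $R_n$. The set $\mathcal K_n=\{\eta^\omega:\omega\in[-R_n,R_n]^{\mathbb N}\}$ is a continuous image of a compact space, so it is compact in sup-norm. Its elements have norm $O(r_n^{1/3})$. Therefore $\mathcal K=\{0\}\cup\bigcup_n\mathcal K_n$ is compact, and it has the required property. ∎
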